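\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Training deep linear residual networks \\
is easy within distance $1/L$ of the identity \\
and NP-hard at every larger radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fitting a linear map $\Phi$ on $\R^d$ by a product
$\Theta_L\cdots\Theta_1$ whose factors must lie within operator-norm
distance $\psi$ of the identity. The loss is quadratic and the inputs are
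isotropic. For every depth $L\ge2$, this problem has a sharp computational
threshold at $\psi=1/L$. If $\psi\le1/L$, the products form a convex set,
and projected gradient descent comes within $\epsilon d$ of the optimal loss
in $O((1+\|\Phi\|_2)^3/\epsilon^3)$ steps, for every target and every
initialization. If $\psi>1/L$, it is NP-hard to approximate the optimal loss
to within $cd$, for some $c>0$ independent of $d$. For $L\ge3$ and $\psi$
slightly above $\sin(\pi/L)$, the hardness persists even if $\Phi$ is
exactly a product of factors that satisfy the constraint with room to spare.
In particular, the least radius at which a given matrix can be factored is
NP-hard to approximate within some constant factor. The hard targets have
positive determinant and condition number arbitrarily close to one.
\end{abstract}

\section{Introduction}

A residual network \citep{He16} parameterizes each layer by its difference
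from the identity. In the linear case, \citet{HM17} gave two reasons to keep
these differences small. First, a well-conditioned matrix with positive
determinant is a product of $L$ matrices within distance $O(1/L)$ of the
identity. Second, near the identity the gradient of the quadratic loss
vanishes only at global minima. The second fact gives convergence only while
the iterates stay near the identity. If a projection keeps them there, they
may stop on the boundary of the region, where the gradient need not vanish.

\citet{BHL18} proved that gradient descent from the identity learns
symmetric positive definite targets, and targets of small initial loss. They
also studied \emph{step-and-project} algorithms, which project every layer
onto a ball of radius $\psi$ around the identity after each update. They
showed that, if $L$ is even or $\psi\le1$, these algorithms fail on
symmetric targets with a negative eigenvalue. Their proof uses the fact that
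the layers stay symmetric, equal, and commuting with the target. It leaves
open whether a random start, added noise or an entirely different algorithm
could find the best network in the ball.

We answer this question for every depth and every radius. If $\psi\le1/L$,
step-and-project itself finds the best network in the ball, from any start
and for any target (Section~\ref{s:small}). At these radii, the failure
exhibited by Bartlett, Helmbold and Long is shared by every network in the
ball. If $\psi>1/L$, then, unless $\mathrm{P}=\mathrm{NP}$, no
polynomial-time algorithm approximates the best loss within a certain
constant factor (Section~\ref{s:large}).

The targets in that lower bound lie outside the class of networks being
trained. We also prove hardness for targets inside it
(Section~\ref{s:representable}). A layer within distance $\psi<1$ of the
identity turns a vector by an angle of at most $\arcsin\psi$, so negative
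eigenvalues first become representable at $\psi=\sin(\pi/L)$. Immediately
above this radius, it is NP-hard to tell exactly representable targets from
targets on which every network has loss $\Omega(d)$. Thus, although the
factorization of Hardt and Ma is explicit, finding one of nearly optimal
radius is intractable.

Our hard targets are small perturbations of a negative multiple of the
identity. A near-identity network approaches such a target by splitting
$\R^d$ into planes and rotating each of them. The perturbation dictates the
planes, and couples the choices between clockwise and counterclockwise
rotation. These choices then act as Boolean variables.

{\bf Related work.}
Unconstrained square linear networks have no suboptimal local minima
\citep{K16,LB18}. \citet{TKB20} related this to the convexity of the set of
representable functions, and \citet{ZLM22} showed that weight decay can
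create bad minima. The guarantees of \citet{BHL18} were extended by
\citet{ACGH19}. \citet{WWM19} and \citet{ZLG20} handled all targets by
setting one layer to zero or by widening the network, which takes them
outside the class studied here. The closest lower bound that we know, apart
from that of \citet{BHL18}, is due to \citet{S19}. It shows that gradient
descent on scalar networks can take time exponential in $L$. Both of these
bounds concern particular algorithms.

Classical hardness results for training rely on nonlinear units
\citep{BR92}, or on a rank constraint together with a weighted loss
\citep{GG11}. Optimizing a general quadratic function of orthogonal matrices
is also known to be hard \citep{N07,BRS17,LLT25}. There the reduction may
choose the whole quadratic form, whereas here it chooses only $\Phi$. On the
positive side, \citet{P01} proved that the image of a small Hilbert ball
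under a smooth submersion is convex. That argument needs a strongly convex
ball, and the operator-norm ball is not even strictly convex. Products of
complex disks, the commutative analogue of our sets, were described by
\citet{FP02}.

Both sides of our analysis treat the partial products as the unknowns, which
makes the constraints quadratic. We control the resulting Lagrangian with
discrete forms of the Riccati and Jacobi arguments from the calculus of
variations. The upper bound rests on the observation that the Lagrange
multipliers are matrix geometric means. To get a gap proportional to $d$ in
the lower bounds, we use the spectral gap of a group acting on matrices by
conjugation, an idea taken from the construction of quantum expanders
\citep{H08}.

Two questions remain. The gaps in our lower bounds are small and depend on
$L$ and $\psi$, and we do not know the best approximation factor. Also, for
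representable targets, we do not settle the radii between $1/L$ and
$\sin(\pi/L)$, or those well above $\sin(\pi/L)$.

\section{Preliminaries}

\subsection{Setting}

A network is a tuple $\Theta=(\Theta_1,\ldots,\Theta_L)$ of real
$d\times d$ matrices, with $L\ge2$. We write
$\Theta_{k:l}=\Theta_l\cdots\Theta_k$, with empty products equal to $I$, and
\[
A_l=\Theta_l-I,\qquad X_l=\Theta_{1:l},\qquad W=X_L .
\]
For isotropic inputs and least squares matrix $\Phi$, the excess quadratic
loss is $\ell_\Phi(\Theta)=\frac12\|W-\Phi\|_F^2$. For $\psi>0$, let
\[
\cB_\psi=\{\Theta:\|A_l\|_2\le\psi\text{ for all }l\},\qquad
\OPT_\psi(\Phi)=\min_{\Theta\in\cB_\psi}\ell_\Phi(\Theta).
\]

\subsection{Tools and background}

The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$
and $\|\cdot\|_*$. For matrices, we write $\ip MN=\tr(M^\top N)$,
$|M|^2=M^\top M$, $\sym M=(M+M^\top)/2$ and $[M,N]=MN-NM$. The symbols
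$O_2(x)$ and $O_F(x)$ denote matrices of operator norm $O(x)$ and of
Frobenius norm $O(x)$. \emph{Implied constants never depend on $d$.}

\begin{lemma}[{\citealp[Section~4.1]{B07}}]\label{l:mean}
For positive definite $M$ and $N$, the equation $\Lambda M^{-1}\Lambda=N$
has a unique positive definite solution, the geometric mean $M\#N$. It is
monotone in each argument in the semidefinite order, and
$(tM)\#(tN)=t(M\#N)$ for $t>0$.
\end{lemma}

\begin{definition}
A \emph{complex structure} is a skew-symmetric orthogonal matrix $J$. For
$u\in\mathbb{C}$ and a matrix $M$, let $u(J)=(\re u)I+(\im u)J$ and
$M^J=\frac12(M+J^\top MJ)$.
\end{definition}

Since $J^2=-I$, the map $u\mapsto u(J)$ respects products and sends
conjugates to transposes. The map $M\mapsto M^J$ is the orthogonal
projection onto the matrices that commute with $J$. It preserves the trace
and the semidefinite order, and does not increase the operator norm.

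\begin{lemma}\label{l:J}
Let $J$ be a complex structure.
\begin{itemize}
\item[(a)] $M-M^J$ anticommutes with $J$. Also,
$\|M-M^J\|_F=\frac12\|[M,J]\|_F$ and $\|M^J\|_F=\frac12\|JM+MJ\|_F$. If $K$
is skew, then $\sym(JK)=JK^J$.
\item[(b)] If $N$ anticommutes with $J$ and is symmetric (respectively,
skew), then so is $u(J)Nv(J)$ for all $u,v\in\mathbb{C}$.
\item[(c)] If $V$ is skew of even order, then one of the orthogonal matrices
nearest to $V$ in Frobenius norm is a complex structure. Its distance from
$V$ is at most $\||V|^2-I\|_F$. If $V$ is block diagonal with blocks of even
order, it can be chosen block diagonal too.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from $J^\top=J^{-1}=-J$. For (c), let
$J_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. In a
suitable orthonormal basis, each block of $V$ is $\bigoplus_jt_jJ_2$ with
$t_j\ge0$. Replacing each $t_j$ by $1$ gives an orthogonal polar factor of
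$V$, and $|t_j-1|\le|t_j^2-1|$.
\end{proof}

\section{Radii up to $1/L$}\label{s:small}

\subsection{Procedure and upper bound}

Start from any $\Theta^{(0)}\in\cB_\psi$. For each $t$ and $l$, let
$\Theta_l^{(t+1)}$ be the Frobenius-norm projection of
\[
\Theta_l^{(t)}-\eta\,(\Theta^{(t)}_{l+1:L})^\top
(\Theta^{(t)}_{1:L}-\Phi)(\Theta^{(t)}_{1:l-1})^\top
\]
onto $\{M:\|M-I\|_2\le\psi\}$. This is the step-and-project update of
\citet{BHL18}.

\begin{theorem}\label{t:small}
If $\psi\le1/L$, then $\{\Theta_{1:L}:\Theta\in\cB_\psi\}$ is convex.
Moreover, there is an absolute constant $c_1$ such that, for every $\Phi$,
with $\nu=3+\|\Phi\|_2$ and $0<\eta\le1/(6L\nu)$, and for all $t\ge1$,
\[
\ell_\Phi(\Theta^{(t)})-\OPT_\psi(\Phi)\le
c_1d\left(\frac{\nu^2}{\eta Lt}\right)^{1/3}.
\]
\end{theorem}

With the largest allowed step size, the bound is $O(d\nu/t^{1/3})$, whatever
the depth.

\subsection{Proof of Theorem~\ref{t:small}}

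The main step compares the global improvement available in a linear function
of $W$ with the improvement available to first order in the layers.

\begin{lemma}\label{l:gap}
Let $\psi\le1/L$, let $\Theta,\Theta'\in\cB_\psi$ have products $W,W'$, and
let $E\in\R^{d\times d}$. Define
\[
G_l=\Theta_{l+1:L}^\top EX_{l-1}^\top,\qquad
g_l=\psi\|G_l\|_*-\ip{G_l}{A_l}\ge0,\qquad g=\sum_lg_l .
\]
Then $\ip E{W'-W}\le42\sqrt{\|E\|_*\,g}$.
\end{lemma}
\begin{proof}
By continuity, we may assume that $E$ is invertible. Let
$P_l=\Theta_{l+1:L}^\top E$, take polar decompositions $G_l=U_lH_l$, and set
$\Lambda_l=X_{l-1}^{-1}H_lX_{l-1}^{-\top}$. Then $P_l=U_lX_{l-1}\Lambda_l$,
so $\Lambda_l|X_{l-1}|^2\Lambda_l=|P_l|^2$. That is,
\[
\Lambda_l=(|X_{l-1}|^2)^{-1}\,\#\,|P_l|^2 .
\]
Every singular value of every layer is at least $1-\psi$. Therefore
$|X_l|^2\succeq(1-\psi)^2|X_{l-1}|^2$ and
$|P_l|^2\succeq(1-\psi)^2|P_{l+1}|^2$, and Lemma~\ref{l:mean} gives
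\begin{equation}\label{e:mono}
\Lambda_l\succeq(1-\psi)^2\Lambda_{l+1}.
\end{equation}

Let $\ip MN_l=\tr(M\Lambda_lN^\top)$, with norm $\|\cdot\|_{(l)}$. Primes
refer to $\Theta'$. Put $Z_l=X'_l-X_l$, so that $Z_0=0$, and
\[
q_l=\|Z_l-Z_{l-1}\|_{(l)}^2-\psi^2\|Z_{l-1}\|_{(l)}^2 .
\]
We claim that, for $1\le l\le L$,
\begin{equation}\label{e:hardy}
q_1+\cdots+q_l\ge\kappa_l\|Z_l\|_{(l)}^2,\qquad\text{where }
\kappa_l=\frac{1-l\psi}{l(1-\psi)}\ge0 .
\end{equation}
For $l=1$ this is an equality. Suppose it holds for some $l<L$, and let
$\beta=(1-\psi)^2\kappa_l-\psi^2=(1-(l+1)\psi)/l\ge0$. By (\ref{e:mono}),
\[
q_1+\cdots+q_{l+1}\ge\beta\|Z_l\|_{(l+1)}^2+\|Z_{l+1}-Z_l\|_{(l+1)}^2
\ge\frac\beta{1+\beta}\|Z_{l+1}\|_{(l+1)}^2,
\]
and $\beta/(1+\beta)=\kappa_{l+1}$. This proves the claim.

Telescoping gives $\ip E{W'-W}=\sum_l\ip{P_l}{(A'_l-A_l)X'_{l-1}}$. Fix $l$,
write $X,X'$ for $X_{l-1},X'_{l-1}$, and drop the subscript from
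$A,A',U,H$. Let $R=\psi U-A$ and $T=X'X^{-1}$. The $l$th term equals
\begin{equation}\label{e:term}
\ip{UX}{A'X'-\psi UX'}_l+\tr(HU^\top RT).
\end{equation}
Since $U$ is orthogonal and $\|A'X'\|_{(l)}\le\psi\|X'\|_{(l)}$, expanding
the squares shows that
\[
2\psi\ip{UX}{A'X'-\psi UX'}_l\le
\psi^2\|X'-X\|_{(l)}^2-\|A'X'-\psi UX\|_{(l)}^2 .
\]
Also $A'X'-\psi UX=(Z_l-Z_{l-1})-RX$. So (\ref{e:term}) is at most
\[
-\frac{q_l}{2\psi}+\frac1\psi\|Z_l-Z_{l-1}\|_{(l)}\|RH^{1/2}\|_F
+\|H^{1/2}U^\top R\|_F\|TH^{1/2}\|_F .
\]
Both $\|RH^{1/2}\|_F^2$ and $\|H^{1/2}U^\top R\|_F^2$ are at most
$2\psi^2\tr H-2\psi\ip{G_l}A=2\psi g_l$. Furthermore,
$\|T\|_2\le(\frac{L+1}{L-1})^{L-1}\le8$, $\tr H\le3\|E\|_*$, and
\[
\|Z_l-Z_{l-1}\|_{(l)}=\|(A'T-A)H^{1/2}\|_F\le9\psi\sqrt{\tr H}.
\]
Hence (\ref{e:term}) is at most $-q_l/(2\psi)+17\sqrt{6\psi\|E\|_*g_l}$. Sum
over $l$, using (\ref{e:hardy}), $\sum_l\sqrt{g_l}\le\sqrt{Lg}$ and
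$L\psi\le1$.
\end{proof}

To prove convexity, take $\Phi$ in the convex hull of the products. Let
$\Theta$ minimize $\ell_\Phi$ over $\cB_\psi$, and let $E=\Phi-W$. Then
$-G_l$ is the gradient with respect to $\Theta_l$, so first-order optimality
gives $g=0$. By Lemma~\ref{l:gap}, $\ip E{W'-W}\le0$ for every product $W'$,
and hence for $W'=\Phi$. Thus $\Phi=W$.

We turn to the rate. On $\cB_\psi$, partial products have operator norm at
most $3$, and $\|W-\Phi\|_2\le\nu$. The second derivative of the loss in a
direction $(\Delta_1,\ldots,\Delta_L)$ is therefore at most
$(9+3\nu)(\sum_l\|\Delta_l\|_F)^2\le\eta^{-1}\sum_l\|\Delta_l\|_F^2$. Define
$G_l$ and $g$ at $\Theta=\Theta^{(t)}$, with $E=\Phi-W$. The projected step
minimizes the resulting quadratic upper bound, so for all
$\Theta'\in\cB_\psi$,
\[
\ell_\Phi(\Theta^{(t+1)})\le\ell_\Phi(\Theta)
-\sum_l\ip{G_l}{A'_l-A_l}+\frac1{2\eta}\sum_l\|A'_l-A_l\|_F^2 .
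\]
Take $A'_l=A_l+u(\psi U_l-A_l)$, where $U_l$ is an orthogonal polar factor
of $G_l$ and $u=\eta Lg/(4d)$. We have $u\le1$ because $g\le6\nu d$. The
loss therefore falls by at least $ug-2u^2d/(\eta L)=\eta Lg^2/(8d)$.

Let $h_t=\ell_\Phi(\Theta^{(t)})-\OPT_\psi(\Phi)$. The loss is convex in
$W$, so Lemma~\ref{l:gap} gives $h_t\le42\sqrt{\nu dg}$. Thus
$h_{t+1}\le h_t-\alpha h_t^4$, with $\alpha=\eta L/(8\cdot42^4\nu^2d^3)$. As
long as $h_{t+1}>0$, this implies $h_{t+1}^{-3}\ge h_t^{-3}+3\alpha$. So
$h_t\le(3\alpha t)^{-1/3}$, which proves the theorem.

\section{Radii above $1/L$}\label{s:large}

\begin{theorem}\label{t:large}
Fix $L\ge2$ and $\psi>1/L$. There is a $\phi>0$ such that, for every $r>0$,
the following is NP-hard for some $c>0$. Given an even $d$, a rational
$\Phi\in\R^{d\times d}$ with $\|\Phi+\phi I\|_2\le r$, and a rational
$\tau$, distinguish
\[
\OPT_\psi(\Phi)\le\tau\qquad\text{from}\qquad\OPT_\psi(\Phi)\ge\tau+cd .
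\]
\end{theorem}

Since $\OPT_\psi(\Phi)=O(d)$ for these targets, this is also a constant
multiplicative gap. It survives every perturbation of $\Phi$ whose operator
norm is below a small constant.

\subsection{Complex structures}

Our lower bounds share two lemmas. The first gives a matrix inequality that
holds throughout $\cB_\psi$, and shows that near equality forces all layers
to be close to $\zeta(J)$ for one complex structure $J$. For
$\zeta\in\mathbb{C}$, we write
\[
z=\zeta-1,\qquad\rho=|\zeta|,\qquad x_l=\re\zeta^l,\qquad y_l=\im\zeta^l .
\]

\begin{lemma}\label{l:rigid}
Suppose that $|z|=\psi$, that $y_1,\ldots,y_{L-1}$ and $y_2$ are positive,
and that $d$ is even. For $\Theta\in\cB_\psi$, let $Y=W-x_LI$ and
$V=(X_{L-1}-x_{L-1}I)/y_{L-1}$. Then
\[
D=2y_{L-1}\sym(V^\top Y)-y_Ly_{L-1}|V|^2-|Y|^2
-2(x_L-x_{L-1})\sym Y-y_L(y_{L-1}-y_L)I
\]
is positive semidefinite. If $\cE=\tr D+\|Y-y_LV\|_F^2$, then there is a
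complex structure $J$ with
\[
\|V-J\|_F^2+\sum_l\|\Theta_l-\zeta(J)\|_F^2+\sum_l\tr(\psi^2I-|A_l|^2)
=O(\cE).
\]
The implied constant depends only on $L$ and $\zeta$.
\end{lemma}

The proof is in Appendix~\ref{a:rigid}. The second lemma, proved in
Appendix~\ref{a:hard}, supplies a hard problem about complex structures.
Split $\R^d$ into $16$ coordinate blocks of equal even size, and let
$\Gamma=\diag(I,2I,\ldots,16I)$. A complex structure is \emph{split} if it
is block diagonal, that is, if it commutes with $\Gamma$.

\begin{lemma}\label{l:hard}
There are absolute constants $C_0,c_0>0$ for which the following is NP-hard.
Given an integer $\tau_0$ and an integer skew matrix $B$ with zero diagonal
blocks and $\|B\|_2\le C_0$, distinguish between these cases.
\begin{itemize}
\item {\bf Yes.} Some split $J$ has $\|B^J\|_F^2\le\tau_0$ and
$\|B^J\|_2\le1$.
\item {\bf No.} For every split $J$, we have $\|B^J\|_F^2\ge\tau_0+c_0d$,
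and every symmetric $E$ with $JB^J\preceq\frac32I+E$ has
$\|E\|_F^2\ge c_0d$.
\end{itemize}
\end{lemma}

Any complex structure $J$ is within Frobenius distance $\|[\Gamma,J]\|_F$ of
its block diagonal part. By Lemma~\ref{l:J}(c), there is therefore a split
$J_0$ with
\begin{equation}\label{e:split}
\|J-J_0\|_F\le2\|[\Gamma,J]\|_F .
\end{equation}

\subsection{Proof of Theorem~\ref{t:large}}

We first find scalar targets $sI$ for which every complex structure gives an
optimal network. This is the only place where $\psi>1/L$ is used.

\begin{lemma}\label{l:base}
There are an open interval $\mathcal I\subset(-\infty,0)$ and an analytic
map $s\mapsto\zeta_s$ on $\mathcal I$ with the following properties. Each
$\zeta=\zeta_s$ satisfies $|z|=\psi$ and $y_1,\ldots,y_L>0$. The function
$p(s)=\frac12|\zeta_s^L-s|^2$ satisfies $p''<1$. For even $d$ and all
$\Theta\in\cB_\psi$,
\begin{equation}\label{e:base}
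|W-sI|^2\succeq2p(s)I\qquad\text{and}\qquad
\cE=O\big(\ell_{sI}(\Theta)-d\,p(s)\big).
\end{equation}
\end{lemma}
\begin{proof}
The circle $|z|=\psi$ contains an open arc on which $y_1,\ldots,y_L>0$ and
$y_L<y_{L-1}$. Indeed, if $\psi<1$, let $\zeta$ approach $1-\psi$ from the
upper half plane; then $y_L/y_{L-1}\to L(1-\psi)/(L-1)<1$. If $\psi\ge1$,
let $\arg\zeta$ increase to $\pi/L$; then $y_L/y_{L-1}\to0$. On this arc,
define
\[
\mu=\frac{y_L}{y_{L-1}-y_L}>0,\qquad
s=x_L+\mu(x_L-x_{L-1})=-\frac{\rho^{2L-2}y_1}{y_{L-1}-y_L}<0 .
\]
Completing the square in the definition of $D$ gives
\[
|W-sI|^2-|\zeta^L-s|^2I=\mu\Big(D+\frac{y_{L-1}}{y_L}|Y-y_LV|^2\Big),
\]
which implies (\ref{e:base}).

The vector $s-\zeta^L=\mu z\zeta^{L-1}$ is normal to the curve traced by
$\zeta^L$. If $s$ were constant on the arc, $|\zeta^L-s|^2$ would thus be
constant too. This is impossible, since it is a trigonometric polynomial in
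$\arg z$ with leading coefficient $\psi^L(1-s)\ne0$. The function $x_L$ is
also nonconstant. We may therefore pass to a subarc on which $s$ is an
analytic coordinate and $dx_L/ds\ne0$.

Normality gives $p'(s)=s-x_L$, so $p''\ne1$. By (\ref{e:base}) with $d=2$,
$p(s)$ is the minimum of $\frac12|u^L-s|^2$ over $|u-1|=\psi$. So
$p(s)-s^2/2$ is a minimum of affine functions, and $p''\le1$.
\end{proof}

Fix $s\in\mathcal I$, and set $\phi=-s$, $\zeta=\zeta_s$ and
$\chi=(1-p''(s))/8>0$. Next we compute how a perturbation of $sI$ breaks the
tie among complex structures.

\begin{lemma}\label{l:expand}
Let $d$ be even, let $S$ be symmetric and $K$ skew, both of operator norm
$O(1)$, and let $\Phi=sI+\epsilon S+\epsilon^2K$. For small $\epsilon>0$,
\begin{align*}
\OPT_\psi(\Phi)={}&d\,p(s)+\epsilon p'(s)\tr S
+\tfrac12\epsilon^2p''(s)\|S\|_F^2\\
&+\epsilon^2\min_J\big(\chi\|[S,J]\|_F^2-y_L\ip KJ\big)+O(\epsilon^3d),
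\end{align*}
where the minimum is over all complex structures.
\end{lemma}
\begin{proof}
For a complex structure $J$, let $\Psi=sI+\epsilon S^J$ and $N=S-S^J$. The
matrices $\Psi$, $N$ and $K$ are mutually orthogonal, so
\begin{equation}\label{e:decomp}
\ell_\Phi(\Theta)=\ell_\Psi(\Theta)+\tfrac12\epsilon^2\|N\|_F^2
-\epsilon\ip NW-\epsilon^2\ip KW+O(\epsilon^4d).
\end{equation}
Applying (\ref{e:base}) to each vector in an orthonormal eigenbasis of
$\Psi$, with its eigenvalue in place of $s$, gives
$\ell_\Psi(\Theta)\ge\tr p(\Psi)$. By Taylor's theorem and
Lemma~\ref{l:J}(a),
\[
\tr p(\Psi)+\tfrac12\epsilon^2\|N\|_F^2
=d\,p(s)+\epsilon p'(s)\tr S+\tfrac12\epsilon^2p''(s)\|S\|_F^2
+\epsilon^2\chi\|[S,J]\|_F^2+O(\epsilon^3d).
\]

For the upper bound, take any $J$. The eigenspaces of $\Psi$ are invariant
under $J$. On the one with eigenvalue $\lambda$, let every layer act as
$\zeta_\lambda(J)$. This network is in $\cB_\psi$, and has
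$\ell_\Psi(\Theta)=\tr p(\Psi)$. Its product commutes with $J$ and equals
$\zeta(J)^L+O_2(\epsilon)$. So $\ip NW=0$ and
$\ip KW=y_L\ip KJ+O(\epsilon d)$, as required.

For the lower bound, let $\Theta$ be optimal for $\Phi$, and take $J$ from
Lemma~\ref{l:rigid}. Then $W=\zeta(J)^L+O_F(\sqrt\cE)$. Comparing $\Theta$
with the network whose layers all equal $\zeta(J)$, we get
\[
\ell_{sI}(\Theta)-d\,p(s)\le\ip{\Phi-sI}{W-\zeta(J)^L}
=O(\epsilon\sqrt{d\,\cE}).
\]
By (\ref{e:base}), $\cE=O(\epsilon^2d)$, and so again
$\ip KW=y_L\ip KJ+O(\epsilon d)$. In view of (\ref{e:decomp}), it remains to
show that $\ip NW=O(\cE)$.

Put $\Delta_l=\Theta_l-\zeta(J)$, and expand $W$ in the $\Delta_l$. The term
of order zero is orthogonal to $N$. The terms of order two and higher have
nuclear norm $O(\cE)$. The $l$th linear term contributes
$\ip{N_l}{z(J)^\top\Delta_l}$, where
\[
N_l=\psi^{-2}\,\bar z(J)\,\bar\zeta(J)^{L-l}N\,\bar\zeta(J)^{l-1}.
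\]
This matrix is $O_2(1)$, and is symmetric by Lemma~\ref{l:J}(b). Finally,
\[
2\sym\big(z(J)^\top\Delta_l\big)=-(\psi^2I-|A_l|^2)-|\Delta_l|^2
\]
has nuclear norm $O(\cE)$ by Lemma~\ref{l:rigid}.
\end{proof}

Let $(B,\tau_0)$ be an instance from Lemma~\ref{l:hard}. Let $\tilde B$ have
blocks $B_{jk}/|j-k|$ for $j\ne k$, and zero diagonal blocks. For split $J$,
we then have $\|[\Gamma,\tilde B^J]\|_F=\|B^J\|_F$.

\begin{lemma}\label{l:pin}
For $0<\delta\le1$, with an absolute implied constant,
\[
\min_J\|[\Gamma,J-\delta\tilde B]\|_F^2
=\delta^2\min_{J_0\text{ split}}\|B^{J_0}\|_F^2+O(\delta^3d).
\]
\end{lemma}
\begin{proof}
Given a split $J_0$, let $T=\tilde B-\tilde B^{J_0}$. This matrix is skew
and anticommutes with $J_0$, so
$J=(J_0+\delta T)(I+\delta^2|T|^2)^{-1/2}$ is a complex structure. It
satisfies
$[\Gamma,J-\delta\tilde B]=-\delta[\Gamma,\tilde B^{J_0}]+O_2(\delta^2)$,
which gives the upper bound.

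A minimizer $J$ therefore has $[\Gamma,J]=O_F(\delta\sqrt d)$. By
(\ref{e:split}), $J=J_0+\Delta$ with $J_0$ split and
$\Delta=O_F(\delta\sqrt d)$. Let $N=[\Gamma,\tilde B^{J_0}]$, which commutes
with $J_0$. The inequality
$\|M\|_F^2\ge-2\delta\ip MN-\delta^2\|N\|_F^2$ gives
\[
\|[\Gamma,J-\delta\tilde B]\|_F^2\ge
\delta^2\|N\|_F^2-2\delta\ip{\Delta^{J_0}}{[\Gamma,N]} .
\]
Since $J^2=J_0^2$, we have $\Delta^{J_0}=\frac12J_0\Delta^2$, which has
nuclear norm $O(\delta^2d)$. This gives the lower bound.
\end{proof}

Now apply Lemma~\ref{l:expand} with $S=\Gamma$ and
$K=(2\chi\delta/y_L)[\Gamma,[\Gamma,\tilde B]]$. For this choice,
\[
\chi\|[S,J]\|_F^2-y_L\ip KJ
=\chi\|[\Gamma,J-\delta\tilde B]\|_F^2-\chi\delta^2\|B\|_F^2 .
\]
By Lemma~\ref{l:pin},
\[
\OPT_\psi(\Phi)=\tau_1+\chi\epsilon^2\delta^2
\Big(\min_{J_0\text{ split}}\|B^{J_0}\|_F^2+O(\delta d)\Big)+O(\epsilon^3d),
\]
where $\tau_1$ is a fixed linear combination of $d$ and $\|B\|_F^2$. Choose
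first $\delta$ and then $\epsilon$ to be small constants, so that the errors
total at most $\chi\epsilon^2\delta^2c_0d/4$ and $\|\Phi+\phi I\|_2<r$. The
Yes and No cases are then separated by $\chi\epsilon^2\delta^2c_0d/2$.

Both $\Phi$ and the separating threshold are computed from $(B,\tau_0)$
using finitely many real constants that do not depend on the instance.
Replacing these by close enough rationals changes $\Phi$ arbitrarily little
in operator norm. It changes the losses and the threshold by an arbitrarily
small multiple of $d$. The reduction thus runs in polynomial time, which
proves the theorem.

\section{Representable targets}\label{s:representable}

\begin{theorem}\label{t:rep}
There is an absolute constant $c_2>0$ such that the following holds. Fix
$L\ge3$ and $\psi$ with
\[
\sin(\pi/L)<\psi\le(1+c_2)\sin(\pi/L).
\]
There is a $\phi>0$ such that, for every $r>0$, the following is NP-hard for
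some $c>0$. Given an even $d$ and a rational $\Phi\in\R^{d\times d}$ with
$\|\Phi+\phi I\|_2\le r$, distinguish
\[
\OPT_{(1-c)\psi}(\Phi)=0\qquad\text{from}\qquad\OPT_\psi(\Phi)\ge cd .
\]
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a
network in $\cB_\psi$ with loss below $cd$, even when a network in
$\cB_{(1-c)\psi}$ has loss zero. It also follows that, for each $L\ge3$, the
quantity $\min\{\max_l\|\Theta_l-I\|_2:\Theta_{1:L}=\Phi\}$ is NP-hard to
approximate within some constant factor.

\subsection{Proof of Theorem~\ref{t:rep}}

Let $\theta=\pi/L$, and define $a>0$ by $\psi=\sqrt{1+a^2}\,\sin\theta$. By
the choice of $c_2$, we can make $a$ smaller than any given absolute
constant. Put $\rho=\cos\theta-a\sin\theta>0$,
$\zeta=\rho e^{\mathrm{i}\theta}$ and $\phi=\rho^L$. Then $|z|=\psi$, the
numbers $y_1,\ldots,y_{L-1}$ are positive, and
\begin{equation}\label{e:normal}
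\zeta^L=-\phi,\qquad
z\zeta^{L-1}=\zeta^L-\zeta^{L-1}=y_{L-1}(a-\mathrm{i}).
\end{equation}
Given $B$ from Lemma~\ref{l:hard}, let
\[
K=\tfrac23\Gamma^{1/2}B\,\Gamma^{1/2},\qquad M=K-\Gamma/a,\qquad
\Phi=-\phi I+\epsilon M+O_2(\epsilon^2).
\]
The last term accounts for rounding the fixed constants to rationals. We
take $\epsilon$ to be a small constant depending on $L$, $a$ and $r$. The
outcome is governed by the symmetric matrix
\[
F(J)=\sym\big((aI+J)M\big)=-\Gamma-\frac1{2a}[J,\Gamma]+JK^J .
\]

\begin{lemma}
In the Yes case, $\OPT_{(1-c)\psi}(\Phi)=0$ for a constant $c>0$.
\end{lemma}
\begin{proof}
Take a split $J$ with $\|B^J\|_2\le1$. Then
$F(J)=\Gamma^{1/2}(\frac23JB^J-I)\Gamma^{1/2}\preceq-\frac13I$. Set
\[
\Theta_2=\cdots=\Theta_L=\zeta(J)+\frac\epsilon L\zeta(J)^{1-L}M^J,\qquad
\Theta_1=\Theta_{2:L}^{-1}\Phi .
\]
The product is exactly $\Phi$. Since
$\Theta_2^L=-\phi I+\epsilon M^J+O_2(\epsilon^2)$ and $M-M^J=K-K^J$,
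\[
\Theta_1=\Theta_2+\epsilon\,\zeta(J)^{1-L}(K-K^J)+O_2(\epsilon^2).
\]
By (\ref{e:normal}), $\bar z\zeta^{1-L}=\beta(a+\mathrm{i})$ for some
$\beta>0$. By Lemma~\ref{l:J}(b), $(aI+J)(K-K^J)$ is skew. Hence, for every
$l$, including $l=1$,
\[
|A_l|^2=\psi^2I+\frac{2\beta\epsilon}LF(J)+O_2(\epsilon^2)
\preceq\Big(\psi^2-\frac{\beta\epsilon}{3L}\Big)I .\qedhere
\]
\end{proof}

\begin{lemma}
In the No case, $\OPT_\psi(\Phi)\ge\epsilon^4d/2$.
\end{lemma}
\begin{proof}
Suppose that $\Theta\in\cB_\psi$ has $\|W-\Phi\|_F\le\epsilon^2\sqrt d$. We
apply Lemma~\ref{l:rigid}, noting that $y_2>0$ because $L\ge3$. Here
$Y=\epsilon M+O_F(\epsilon^2\sqrt d)$ and $V=O_2(1)$. By (\ref{e:normal}),
$y_L=0$ and
\begin{equation}\label{e:lmi}
0\preceq D+|Y|^2=-2y_{L-1}\sym\big((aI-V^\top)Y\big).
\end{equation}
Taking traces gives $\cE=O(\epsilon d)$. So there is a complex structure $J$
with $V=J+O_F(\sqrt{\epsilon d})$. Dividing (\ref{e:lmi}) by $\epsilon$, we
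obtain $F(J)\preceq E$ for a symmetric $E=O_F(\sqrt{\epsilon d})$. For small
$\epsilon$, we have $\|E\|_F\le a\sqrt d$. In the rest of the proof, the
implied constants are absolute.

Let $N=-[J,\Gamma]/(2a)$. The inequality $F(J)\preceq E$ reads
$N\preceq\Gamma-JK^J+E$, so the positive part of $N$ is $O_F(\sqrt d)$.
Since $N$ is symmetric and anticommutes with $J$, its spectrum is symmetric
about zero. Thus $N=O_F(\sqrt d)$, that is, $[J,\Gamma]=O_F(a\sqrt d)$. By
(\ref{e:split}), $J=J_0+O_F(a\sqrt d)$ for a split $J_0$.

Now project both sides of $F(J)\preceq E$ onto the matrices that commute
with $J$. This removes $N$, and leaves $\sym(JK)\preceq\Gamma^J+E^J$. We
have $\Gamma^J=\Gamma+O_F(a\sqrt d)$ and
$\sym(JK)=J_0K^{J_0}+O_F(a\sqrt d)$. Multiplying on both sides by
$\Gamma^{-1/2}$ yields
\[
J_0B^{J_0}\preceq\tfrac32I+O_F(a\sqrt d).
\]
If $a$ is below a suitable absolute constant, this contradicts the No case
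of Lemma~\ref{l:hard}.
\end{proof}

These two lemmas prove the theorem.

\appendix

\section{Proof of Lemma~\ref{l:rigid}}\label{a:rigid}

For sequences $M=(M_0,\ldots,M_L)$ and $N=(N_0,\ldots,N_L)$ of matrices,
define
\[
Q(M,N)=\sum_{l=1}^L\rho^{2(L-l)}\sym\big((M_l-M_{l-1})^\top(N_l-N_{l-1})
-\psi^2M_{l-1}^\top N_{l-1}\big).
\]
We identify scalars with multiples of $I$. With
$\Sigma_l=\psi^2I-|A_l|^2\succeq0$, we have
\[
Q(X,X)=-\sum_l\rho^{2(L-l)}X_{l-1}^\top\Sigma_lX_{l-1}.
\]
Since $2\re\zeta=1+\rho^2-\psi^2$, both $u=x$ and $u=y$ satisfy
\begin{equation}\label{e:rec}
u_{l+1}+\rho^2u_{l-1}=(1+\rho^2-\psi^2)u_l .
\end{equation}
For either sequence, (\ref{e:rec}) says that the coefficient of $N_l$ in
$Q(u,N)$ vanishes for $0<l<L$. So $Q(u,N)=(u_L-u_{L-1})\sym N_L$ whenever
$N_0=0$. Also $|\zeta^l-\zeta^{l-1}|=\psi|\zeta^{l-1}|$, which gives
$Q(x,x)=-Q(y,y)=y_L(y_{L-1}-y_L)I$.

Take $N_l=X_l-x_lI$, so that $N_0=0$ and $N_L=Y$. Then
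\[
Q(X,X)=y_L(y_{L-1}-y_L)I+2(x_L-x_{L-1})\sym Y+Q(N,N).
\]
For $1\le l<L$, write $N_l=y_lV_l$, so that $V_{L-1}=V$. By (\ref{e:rec}),
the coefficient of $|V_l|^2$ in $Q(N,N)$ is
$\rho^{2(L-l-1)}y_l(y_{l+1}+\rho^2y_{l-1})$. Hence
\[
Q(N,N)=\sum_{l=2}^{L-1}\rho^{2(L-l)}y_ly_{l-1}|V_l-V_{l-1}|^2
+|Y|^2-2y_{L-1}\sym(V^\top Y)+y_Ly_{L-1}|V|^2 .
\]
Combining these identities, we get
\[
D=\sum_{l=2}^{L-1}\rho^{2(L-l)}y_ly_{l-1}|V_l-V_{l-1}|^2
+\sum_{l=1}^L\rho^{2(L-l)}X_{l-1}^\top\Sigma_lX_{l-1}\succeq0 .
\]

All the matrices above are $O_2(1)$, and each summand of $D$ has trace at
most $\cE$. Together with $\|Y-y_LV\|_F^2\le\cE$, this gives, for all $l$,
\begin{align}
X_l&=x_lI+y_lV+O_F(\sqrt\cE),\label{e:near}\\
\psi^2|X_{l-1}|^2-|X_l-X_{l-1}|^2
&=X_{l-1}^\top\Sigma_lX_{l-1}=O_F(\sqrt\cE).\label{e:tight}
\end{align}
For every $u\in\mathbb{C}$,
\[
|(\re u)I+(\im u)V|^2=\tfrac12|u|^2(I+|V|^2)+\im(u^2)\sym V
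+\tfrac12\re(u^2)(I-|V|^2).
\]
Substitute (\ref{e:near}) into (\ref{e:tight}), and use this formula with
$u=\psi\zeta^{l-1}$ and with $u=z\zeta^{l-1}$. Writing
$\xi_l=(\psi^2-z^2)\zeta^{2l-2}$, we find
\[
(\im\xi_l)\sym V+\tfrac12(\re\xi_l)(I-|V|^2)=O_F(\sqrt\cE).
\]
Neither $z$ nor $\zeta^2$ is real, so $\xi_1$ and $\xi_2$ are linearly
independent over $\R$. Thus $\sym V$ and $I-|V|^2$ are both
$O_F(\sqrt\cE)$. Lemma~\ref{l:J}(c), applied to the skew part of $V$, gives
a complex structure $J=V+O_F(\sqrt\cE)$.

Now (\ref{e:near}) reads $X_l=\zeta(J)^l+O_F(\sqrt\cE)$. Since
$\Theta_lX_{l-1}=X_l$ and $\zeta(J)/\rho$ is orthogonal,
$\Theta_l=\zeta(J)+O_F(\sqrt\cE)$. Finally,
\[
\rho^{l-1}\sqrt{\tr\Sigma_l}=\|\Sigma_l^{1/2}\zeta(J)^{l-1}\|_F
\le\|\Sigma_l^{1/2}X_{l-1}\|_F+O(\sqrt\cE)=O(\sqrt\cE).
\]

\section{Proof of Lemma~\ref{l:hard}}\label{a:hard}

We use two known results.

\begin{lemma}[\citealp{G04,PY91}]\label{l:nae}
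There are constants $b$ and $\gamma>0$ for which the following is NP-hard.
The input is a list of triples from $n$ Boolean variables, with repetitions
allowed, in which each variable occurs at most $b$ times. One must
distinguish the case where some assignment makes no triple constant from the
case where every assignment makes at least $\gamma n$ triples constant.
\end{lemma}

This is the gap version of set splitting with perfect completeness, after
the standard expander replacement that bounds the number of occurrences. An
equality $u=v$ is expressed by the triples $(u,u,w)$ and $(v,v,w)$, with a
new variable $w$.

\begin{lemma}[Kazhdan; see \citealp{BHV08}]\label{l:T}
There is an absolute constant $C$ with the following property. For every
orthogonal representation $\pi$ of $\mathrm{SL}_3(\mathbb{Z})$, each vector
$\xi$ is within distance $C\max_g\|\pi(g)\xi-\xi\|$ of the subspace of
invariant vectors. Here $g$ ranges over the six elementary matrices
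$I+e_je_k^\top$, $j\ne k$.
\end{lemma}

{\bf The construction.}
Take an instance from Lemma~\ref{l:nae} with $n$ variables and $n'$ triples.
By taking disjoint copies, we may assume that $n$ exceeds any given
constant. Choose a prime $q\in[n,2n]$, and identify $[m]$, for $m=q^2+q+1$,
with the projective plane over $\mathbb{F}_q$. The group
$\mathrm{SL}_3(\mathbb{Z})$ acts doubly transitively on it. Each of the $16$
blocks is a copy of $\R^n\otimes\R^m\otimes\R^2$, so $d=32nm$. We define the
following matrices on one block.
\begin{itemize}
\item $U_1,\ldots,U_6$ are the permutations of the factor $\R^m$ given by
the six elementary matrices.
\item $U_7=\bigoplus_{v\in[n]}\diag(h_v)\otimes I_2$, where
$h_v\in\{\pm1\}^m$ and $\|h_v-h_w\|^2\ge m$ for $v\ne w$. For the $h_v$,
take distinct rows of a Sylvester--Hadamard matrix with order in $(m/2,m]$,
padded with ones.
\item $Z=G\otimes I_2$, where $G$ is the adjacency matrix of a union of
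vertex-disjoint triangles on $[n]\times[m]$. For each triple $(u,v,w)$ there
are $k=\lfloor m/b\rfloor$ triangles whose vertices have first coordinates
$u$, $v$ and $w$. The bound on occurrences leaves enough vertices for this.
\end{itemize}
Let $\omega$ be a large integer constant. The nonzero blocks of the skew
matrix $B$ above the diagonal are
\[
B_{j,j+1}=\omega I\quad(1\le j\le15),\qquad
B_{1,2j+2}=\omega U_j\quad(1\le j\le7),\qquad B_{1,3}=Z .
\]
Set $\tau_0=8kn'$. Then $\|B\|_2=O(\omega)$, $\tau_0\le d$ and
$kn\ge d/(64b)$.

For $\sigma\in\{\pm1\}^n$, let
$J_\sigma=\diag(\sigma)\otimes I_m\otimes J_2$, and let $f(\sigma)$ be the
number of constant triples. The matrix $Z^{J_\sigma}$ is obtained from $Z$
by keeping only the edges whose endpoints have equal signs. The triangles of
a constant triple keep three edges, and all other triangles keep one. Hence
\begin{equation}\label{e:count}
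2\|Z^{J_\sigma}\|_F^2=\tau_0+16kf(\sigma).
\end{equation}
Moreover, exactly $2kf(\sigma)$ singular values of $Z^{J_\sigma}$ equal $2$,
and the others are at most $1$.

{\bf The Yes case.}
Suppose $f(\sigma)=0$, and let $J$ have diagonal blocks
$J_\sigma,-J_\sigma,J_\sigma,\ldots,-J_\sigma$. Since $J_\sigma$ commutes
with every $U_j$, the only nonzero block of $B^J$ above the diagonal is
$(B^J)_{1,3}=Z^{J_\sigma}$. So $\|B^J\|_F^2=\tau_0$ and $\|B^J\|_2\le1$.

{\bf Decoding an assignment.}
Let $\alpha=(\omega^{-1}+m^{-1/2})\sqrt d$. In what follows, implied
constants do not depend on $\omega$. We claim that, if $J$ is split and
$\|B^J\|_F\le32\sqrt d$, then there is a $\sigma$ with
\begin{equation}\label{e:decode}
(B^J)_{1,3}=Z^{J_\sigma}+O_F(\alpha).
\end{equation}

Write $J^{(1)},\ldots,J^{(16)}$ for the blocks of $J$. By
Lemma~\ref{l:J}(a), the blocks $B_{j,j+1}$ force
$J^{(j)}=(-1)^{j-1}J^{(1)}+O_F(\alpha)$. The blocks $B_{1,2j+2}$ then force
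$[U_j,J^{(1)}]=O_F(\alpha)$ for $1\le j\le7$.

Apply Lemma~\ref{l:T} to the action of $\mathrm{SL}_3(\mathbb{Z})$ on
matrices by conjugation. It shows that $J^{(1)}$ is within $O(\alpha)$ of
its average $\bar J$ over the finite group generated by $U_1,\ldots,U_6$.
This average is skew, and has operator norm at most $1$. By double
transitivity, if we write the factor $\R^m$ first,
\[
\bar J=I_m\otimes T+\tfrac1m\mathbf{1}\mathbf{1}^\top\otimes T',
\]
where $T$ and $T'$ are skew of order $2n$, with $\|T\|_2\le1$ and
$\|T'\|_2\le2$. The second term has Frobenius norm at most
$2\sqrt{2n}=O(\alpha)$. So $J^{(1)}=I_m\otimes T+O_F(\alpha)$.

In terms of the $2\times2$ blocks $T_{vw}$ of $T$, we now have
\[
m\sum_{v\ne w}\|T_{vw}\|_F^2\le\sum_{v,w}\|h_v-h_w\|^2\|T_{vw}\|_F^2
=\|[U_7,I_m\otimes T]\|_F^2=O(\alpha^2).
\]
Each $T_{vv}$ is a multiple $t_vJ_2$. So, in the original order of the
factors, the orthogonal matrix $J^{(1)}$ is within $O(\alpha)$ of
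$\diag(t)\otimes I_m\otimes J_2$. A nearest orthogonal matrix to the latter
is $J_\sigma$, where $\sigma_v$ is the sign of $t_v$, chosen arbitrarily if
$t_v=0$. Thus $J^{(1)}$ and $J^{(3)}$ both equal $J_\sigma+O_F(\alpha)$.
Since $\|Z\|_2\le2$, this proves (\ref{e:decode}).

{\bf The No case.}
Suppose $f(\sigma)\ge\gamma n$ for all $\sigma$, and let $J$ be split. If
$\|B^J\|_F>32\sqrt d$, then $\|B^J\|_F^2\ge\tau_0+d$. Otherwise,
(\ref{e:count}) and (\ref{e:decode}) give
\[
\|B^J\|_F^2\ge2\|(B^J)_{1,3}\|_F^2\ge\tau_0+16\gamma kn-O(\alpha\sqrt d).
\]

Next, suppose that $JB^J\preceq\frac32I+E$ with $\|E\|_F\le\sqrt d$.
Consider the principal submatrix of $JB^J$ on two blocks $j\ne j'$. Its
diagonal blocks vanish, so its eigenvalues are $\pm s_1,\pm s_2,\ldots$,
where the $s_i$ are the singular values of $(B^J)_{jj'}$. By monotonicity of
eigenvalues,
\[
\sum_i\max\{s_i-\tfrac32,0\}^2\le\|E\|_F^2 .
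\]
That is, each block of $B^J$ is within Frobenius distance $\|E\|_F$ of the
ball $\{M:\|M\|_2\le\frac32\}$. In particular $\|B^J\|_F\le32\sqrt d$, so
(\ref{e:decode}) applies. The distance from $Z^{J_\sigma}$ to this ball is
$\frac12\sqrt{2kf(\sigma)}$. Therefore
\[
\|E\|_F\ge\sqrt{\gamma kn/2}-O(\alpha).
\]
Since $kn\ge d/(64b)$, both assertions of the No case hold with an absolute
$c_0>0$ once $\omega$ and $n$ exceed suitable absolute constants.

\end{document}
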